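\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\crefname{observation}{Observation}{Observations}

\newcommand{\prb}[1]{\textnormal{\scshape #1}}
\newcommand{\xor}{\mathbin{\triangle}}
\newcommand{\DPS}{\prb{Dissimilar Pair of Solutions}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Dissimilar pairs of solutions beyond \prb{2SAT}:\\ a parameterized trichotomy for finite Boolean languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gima, Iwamasa, Kobayashi, Kurita, Otachi, and Saito showed that finding two satisfying assignments of a $2$CNF formula that agree on at most $s$ variables is fixed-parameter tractable in $s$.
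We determine how far this theorem extends.
For every finite Boolean constraint language, we prove that the problem is fixed-parameter tractable, or W[1]-hard and in XP, or NP-complete for some fixed $s\le 2$, and we give an explicit criterion for each case.
The main ingredient is a deterministic $2^{O(s^2)}n^{O(1)}$-time algorithm for a class of languages in which, for example, $2$-clauses can be mixed with ternary XOR clauses and exactly-one constraints of bounded arity.
For $2$CNF formulas, we also consider $k$ satisfying assignments whose sum of pairwise Hamming distances is at least $\lfloor k^2/4\rfloor n-s$.
This problem is fixed-parameter tractable in $s$ alone when $k$ is even, and NP-complete with $s=0$ for every fixed odd $k\ge3$.
\end{abstract}

\section{Introduction}
A user who has to choose among several solutions of a problem gains little if they all look alike.
This has led to the study of \emph{diverse solutions}, in particular in parameterized complexity~\cite{Baste}.
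For the Boolean satisfiability problem, the basic task is to find two satisfying assignments at large Hamming distance.
Crescenzi and Rossi~\cite{CR} studied its approximability, and exponential-time algorithms were given by Angelsmark and Thapper~\cite{AT} and by Austrin et al.~\cite{Austrin}.

Gima et al.~\cite{Gima} and, independently, Misra, Mittal, and Rai~\cite{MMR} parameterized this task by the number of variables on which the two assignments \emph{agree}.
We write $\alpha_1\xor\alpha_2$ for the set of variables on which $\alpha_1$ and $\alpha_2$ differ.

\begin{tcolorbox}
\begin{description}\setlength{\itemsep}{0pt}
\item[Problem.] \DPS
\item[Input.] A Boolean formula $\varphi$ with $n$ variables and an integer $s\ge0$.
\item[Parameter.] $s$
\item[Task.] Determine whether some satisfying assignments $\alpha_1,\alpha_2$ of $\varphi$ have $|\alpha_1\xor\alpha_2|\ge n-s$.
\end{description}
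\end{tcolorbox}

The problem is W[1]-hard for XOR formulas with clauses of unbounded length~\cite{Gima,MMR}.
It is NP-complete with $s=0$ for $3$CNF formulas without positive literals~\cite[Theorem~2]{Gima}.
The main result of Gima et al.\ is the following algorithm, obtained by a reduction to \prb{Vertex Cover Above Maximum Matching}~\cite{LNRRS}.

\begin{theorem}[{\cite[Theorem~4]{Gima}}]\label{thm:gima}
For $2$CNF formulas, \DPS{} has a $2.3146^sn^{O(1)}$-time algorithm.
\end{theorem}

In this paper, we ask for which constraints the problem remains fixed-parameter tractable, and we answer this question for all finite Boolean constraint languages.
The answer uses the following notions.
A \emph{face} of a Boolean relation is obtained by fixing some coordinates (possibly none) to constants and deleting them.
The \emph{symmetric part} of a relation $Q$ is $Q^\circ=\{a\in Q:\overline a\in Q\}$, where $\overline a$ is the bitwise complement of $a$.
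We call $Q$ \emph{live} if $Q^\circ\neq\emptyset$, and \emph{rigid} if $|Q^\circ|=2$.
A language $\Gamma$ is
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{splittable} if every live face of its relations is a Cartesian product of rigid relations;
\item \emph{facially affine} if every live face of its relations is affine;
\item \emph{weakly affine} if every live face of its relations has an affine symmetric part;
\item \emph{extremal} if it is $0$-valid and $1$-valid, or $0$-valid and dual Horn, or $1$-valid and Horn.
\end{itemize}
The standard terms are recalled in \Cref{sec:prelim}.
All four conditions can be checked by inspecting $\Gamma$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of nonempty Boolean relations, and consider \DPS{} on $\Gamma$-formulas.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $\Gamma$ is splittable, facially affine, or extremal, then the problem is fixed-parameter tractable.
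\item Otherwise, if $\Gamma$ is weakly affine, then the problem is \textup{W[1]}-hard and belongs to \textup{XP}.
\item In all remaining cases, the problem is \textup{NP}-complete for some fixed $s\le2$.
\end{enumerate}
\end{theorem}

\begin{table}
\centering
\caption{\DPS{} for a fixed finite language. All algorithms are deterministic.}
\label{tab:results}
\smallskip
{\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}\hline
Language & Complexity\\\hline
splittable (includes $2$CNF) & $2^{O(s^2)}n^{O(1)}$ (Cor.~\ref{cor:split})\\\hline
facially affine & $2^{O(s)}n^{O(1)}$ (Thm.~\ref{thm:easy})\\\hline
extremal & polynomial time (Thm.~\ref{thm:easy})\\\hline
none of these, weakly affine & W[1]-hard (Thm.~\ref{thm:hard}) and XP (Thm.~\ref{thm:easy})\\\hline
all others & NP-complete for a fixed $s\le 2$ (Thm.~\ref{thm:hard})\\\hline
\end{tabular}}
\end{table}

The running times are listed in \Cref{tab:results}.
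Every relation definable in $2$CNF is splittable (\Cref{lem:classes}), and so are many others.
For instance, the live faces of a ternary XOR clause, and of a constraint ``exactly one of these literals is true'', have arity at most two.
These constraints can therefore be added to $2$CNF formulas, for any fixed bound on the arity, without losing fixed-parameter tractability.
This holds even though satisfiability then becomes NP-hard.
In contrast, the language $\{\neg x\lor\neg y,\ x_1\oplus x_2\oplus x_3\oplus x_4=0\}$ falls into the W[1]-hard case.

We also extend the tractability of $2$CNF formulas from two solutions to any even number $k$ of solutions.
Here $s$ is the amount by which the sum of pairwise distances may fall below the upper bound $\lfloor k^2/4\rfloor n$.
The problem is fixed-parameter tractable in $s$ even when $k$ is part of the input, whereas it is NP-complete with $s=0$ for every fixed odd $k\ge3$ (\Cref{thm:k}).
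Our results widen the scope of \Cref{thm:gima}; for two solutions of a $2$CNF formula, its running time is better than ours.

The reduction behind \Cref{thm:gima} needs the constraints to be $2$-clauses, so splittable languages require a different algorithm.
As long as the two assignments differ on all its variables, a splittable constraint acts as a system of equalities and disequalities.
However, a single agreement may erase or reverse unboundedly many of these links between \emph{other} variables.
The agreement set is then not an ordinary vertex cut.
We use a linear program that either exposes a small set on which to branch or provides many small cuts that are far apart.
One of these cuts is unaffected by the solution, and this permits divide and conquer.

\paragraph{Related work.}
Parameterized classifications of Boolean languages are known for the weight of one satisfying assignment~\cite{Marx,KMW} and for the number of violated constraints~\cite{KKPW}.
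We are not aware of an earlier one for the number of agreements between two assignments.
Several ideas in our proofs come from previous work.
Cutting at a level of an LP metric is the region-growing method~\cite{GVY}.
The idea that a solution spread over both sides of a small separator allows recursion with a smaller budget is central to the treewidth reduction of Marx, O'Sullivan, and Razgon~\cite{MOR}.
For binary constraints, related deletion problems were solved by randomized contractions~\cite{CCHPP}.
Our gadget for constants is the indicator problem of Jeavons, Cohen, and Gyssens~\cite{JCG}, and our clique reduction follows the pattern of the paired-cut reductions of~\cite{MR,KKPW}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Boolean relations.}
A \emph{language} $\Gamma$ is a finite set of nonempty Boolean relations of positive arity.
A \emph{$\Gamma$-formula} is a conjunction of constraints $R(x_1,\dots,x_t)$ with $R\in\Gamma$.
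Variables may be repeated in a constraint, and constants are not allowed.
A face of $\Gamma$ is a face of one of its relations.
Cartesian products are taken up to a permutation of the coordinates.
The relation consisting of the empty tuple is live and is regarded as the empty product.

A relation is \emph{$0$-valid} (resp.\ \emph{$1$-valid}) if it contains the all-$0$ (resp.\ all-$1$) tuple.
It is \emph{Horn}, \emph{dual Horn}, \emph{bijunctive}, or \emph{affine} if it is definable by a Horn, dual Horn, $2$CNF, or XOR formula, respectively.
These four properties are equivalent to closure under the coordinatewise operations $\land$, $\lor$, majority, and $x\oplus y\oplus z$, respectively~\cite{CKS}, and they are inherited by faces.
A relation that is both Horn and dual Horn is bijunctive.
A language has one of the six properties if all its relations do.
Schaefer's theorem~\cite{Schaefer} states that satisfiability of $\Gamma$-formulas is NP-complete if $\Gamma$ has none of them.

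\begin{lemma}\label{lem:classes}
Let $Q$ be a live relation such that $Q^\circ$ is bijunctive.
Then the coordinates can be partitioned into \emph{classes} so that $Q^\circ$ is a product of relations of the form $\{c,\overline c\}$, one for each class.
In particular, $Q^\circ$ is affine.
Moreover, every bijunctive language is splittable.
\end{lemma}
\begin{proof}
A bijunctive relation is defined by its projections to at most two coordinates.
The projections of $Q^\circ$ are nonempty and closed under complement, so each is an equality, a disequality, or a full relation.
The classes are the connected components formed by these equalities and disequalities.

Now let $Q$ be a live face of a bijunctive language.
Then $Q$ and $Q^\circ$ are bijunctive.
A clause in a $2$CNF definition of $Q$ cannot contain variables from two classes, since some tuple of $Q^\circ$ would falsify it.
Thus $Q$ is a product over the classes.
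The symmetric part of a product is the product of the symmetric parts, so each factor is rigid.
\end{proof}

\paragraph{Parameterized complexity.}
We follow the terminology of~\cite{book} and use two W[1]-hard problems.
\prb{Odd Set} asks whether a system $Ay=\mathbf 1$ over $\mathbb F_2$ has a solution of Hamming weight at most $p$, with parameter $p$~\cite{DFVW,book}.
\prb{Multicolored Clique} asks whether a graph with vertex partition $V_1,\dots,V_q$ has a clique with one vertex in each part, with parameter $q$~\cite{book}.

\section{Hardness outside the three tractable classes}\label{sec:hard}
We begin with the lower bounds.

\begin{theorem}\label{thm:hard}
Suppose that $\Gamma$ is not splittable, not facially affine, and not extremal.
If $\Gamma$ is weakly affine, then \DPS{} on $\Gamma$-formulas is \textup{W[1]}-hard.
Otherwise it is \textup{NP}-hard for some fixed $s\le2$.
\end{theorem}

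Fix such a language $\Gamma$ for this section.
It is neither bijunctive nor affine.
Both the problem and the assumptions are invariant under exchanging $0$ and $1$ in all relations.

We allow some variables of a formula to be declared \emph{protected}.
A \emph{pair} consists of two satisfying assignments $(\alpha_1,\alpha_2)$ that differ on every protected variable.
The \emph{value} of a variable $x$ is the word $\alpha_1(x)\alpha_2(x)$, and the \emph{cost} of the pair is the number of variables of value $00$ or $11$.
The \emph{bit} of a protected variable $u$ is $\alpha_1(u)$.
A constraint $Q$ on protected variables holds in both assignments exactly when their bits form a tuple of $Q^\circ$.

\begin{observation}\label{obs:protect}
For the question whether a pair of cost at most $s$ exists, protected variables can be eliminated without changing $s$, in time polynomial in $s$ and the size of the formula.
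\end{observation}
\begin{proof}
Replace each protected variable by $s+1$ ordinary copies, and impose each constraint for every choice of copies.
A pair of the old formula extends with the same cost.
A pair of the new formula of cost at most $s$ differs on some copy of each protected variable, and keeping these copies gives a pair of the old formula of cost at most $s$.
\end{proof}

The next lemma will be used twice.

\begin{lemma}\label{lem:atoms}
Let $R$ be a Horn relation that is not bijunctive, and let $m$ be its least tuple.
Suppose that $m+b-a\in R$ for all $a,b\in R$ with $a\le b$.
Then fixing some coordinates to their values in $m$ gives a face that is the relation $\neg x_1\lor\dots\lor\neg x_t$ for some $t\ge3$, possibly with duplicated coordinates.
This face is live, and its symmetric part is not affine.
\end{lemma}
\begin{proof}
Represent $a\in R$ by the set $\{i:a_i>m_i\}$.
The resulting family is closed under intersections and under differences of nested members.
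Its minimal nonempty members, called \emph{atoms}, are pairwise disjoint.
Removing an atom from a member leaves a member.
Hence every member is a union of atoms, and every subunion is again a member.

Call a set of atoms \emph{forbidden} if its union is not a member.
Then $R$ is defined by unit clauses for the coordinates outside the atoms, equalities inside each atom, and one negative clause for each minimal forbidden set.
As $R$ is not bijunctive, some minimal forbidden set has $t\ge3$ atoms.
Fixing the coordinates outside these atoms as in $m$ gives the required face.
Its symmetric part has $2^t-2$ tuples, and this number is not a power of two.
\end{proof}

We now show that constants can be simulated unless the theorem holds for a simpler reason.

\begin{lemma}\label{lem:constants}
At least one of the following holds.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\Gamma$ is not weakly affine, and the problem is \textup{NP}-hard for some fixed $s\le1$.
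\item[(b)] Some $\Gamma$-formula with exactly two unprotected variables has a pair, and in every pair the first of these variables has value $00$ and the second has value $11$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $\Gamma$ is not extremal, we may assume by symmetry that it is not $1$-valid.

Suppose that $\Gamma$ is closed under complement.
Then it is not $0$-valid.
It is neither Horn nor dual Horn, since otherwise it would be both and hence bijunctive.
By Schaefer's theorem, satisfiability of $\Gamma$-formulas is NP-hard, and a $\Gamma$-formula is satisfiable exactly when it has a pair of cost $0$.
Moreover, $R^\circ=R$ for all $R\in\Gamma$, so $\Gamma$ is not weakly affine.
Thus (a) holds.

Suppose next that $\Gamma$ is closed under $x\land\neg y$.
Then it is $0$-valid and Horn.
A constraint $R(z,\dots,z)$, where $R\in\Gamma$ is not $1$-valid, forces $z=0$.
\Cref{lem:atoms} applies with $m=\mathbf 0$ to a relation of $\Gamma$ that is not bijunctive.
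Hence $\Gamma$ is not weakly affine, and using the single extra variable $z$ we can write every clause of at most three negative literals.
By~\cite[Theorem~2]{Gima}, quoted in the introduction, (a) holds with $s=1$.

Assume that neither case applies.
Take four variables $z_{00},z_{01},z_{10},z_{11}$, and protect $z_{01}$ and $z_{10}$.
Impose $R(z_{a_1b_1},\dots,z_{a_tb_t})$ for all $R\in\Gamma$ and $a,b\in R$.
The satisfying assignments are exactly the tables of the binary operations under which $\Gamma$ is closed.
The two projections form a pair.

Let $(f,g)$ be any pair.
The map $x\mapsto f(x,x)$ is neither negation nor the constant $1$, so $f(0,0)=0$.
Likewise, $g(0,0)=0$.
Suppose that $f(1,1)=0$.
Then $\Gamma$ is $0$-valid, and $f$ is one of $0$, $x\oplus y$, $x\land\neg y$, and $\neg x\land y$.
The last two have been excluded, and closure under $x\oplus y$ would make $\Gamma$ affine.
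So $f=0$, and protection gives $g(0,1)=g(1,0)=1$.
Then $g$ is $x\oplus y$ or $x\lor y$, and $\Gamma$ is affine or extremal, a contradiction.
Therefore $f(1,1)=1$, and by symmetry $g(1,1)=1$.
This proves (b).
\end{proof}

From now on we assume (b).
Adding this formula once and raising the budget by $2$, we may use all faces of $\Gamma$ as constraints.
We leave these two units out of the costs below.
We say that $\Gamma$ \emph{expresses} a binary relation if it arises from a face by filling each coordinate with one of two variables $x,y$.

\begin{lemma}\label{lem:gadgets}
For each protected variable $u$, we can introduce a protected variable $\overline u$ forced to have the opposite bit.
If $\Gamma$ is weakly affine, we can also impose constraints $x\le u$ and $x\ge u$ for unprotected $x$ and protected $u$, with the costs of all pairs multiplied by the same factor, which is $1$ or $2$.
\end{lemma}
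\begin{proof}
Suppose that $a,b\in R\in\Gamma$ and $a\land b\notin R$.
Fix the coordinates on which $a$ and $b$ agree, put $x$ where $a_i>b_i$, and put $y$ where $a_i<b_i$.
The resulting relation contains $01$ and $10$ but not $00$.
Thus a language that is not Horn expresses $x\ne y$ or $x\lor y$.
Dually, one that is not dual Horn expresses $x\ne y$ or $\neg x\lor\neg y$.
As $\Gamma$ is not bijunctive, it expresses one of these three relations.
Each has symmetric part $\{01,10\}$, which proves the first claim.

Let $\Gamma$ be weakly affine.
If it expresses $x\le y$, we are done.
If it expresses both $x\lor y$ and $\neg x\lor\neg y$, we apply them to $x$ and $\overline u$.

Suppose that $\Gamma$ expresses $x\neq y$.
Give each unprotected variable $x$ an unprotected mate $\overline x$ with the constraint $x\neq\overline x$.
This doubles all costs.
Since $\Gamma$ is weakly affine but not facially affine, it has a face $Q$ with tuples $c\in Q^\circ$ and $a\in Q\setminus Q^\circ$.
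Fill coordinate $i$ with the literal $x\oplus c_i$ if $a_i=c_i$, and with $y\oplus c_i$ otherwise.
The four choices $xy=00,11,01,10$ give the tuples $c,\overline c,a,\overline a$, respectively.
Hence the constraint is $x\le y$.

In the remaining case we may assume, by symmetry, that $\Gamma$ expresses none of $x\neq y$, $x\lor y$, and $x\le y$.
Then it is Horn.
Take $R\in\Gamma$ that is not bijunctive, its least tuple $m$, and three distinct tuples $m\le a\le b$ in $R$.
Fix the coordinates on which $m$ and $b$ agree, put $y$ where $a_i>m_i$, and put $x$ where $b_i>a_i$.
The resulting relation contains $xy=00,01,11$.
As it is not $x\le y$, it also contains $10$, that is, $m+b-a\in R$.
This conclusion is trivial when $a=m$ or $a=b$.
Now \Cref{lem:atoms} contradicts the assumption that $\Gamma$ is weakly affine.
\end{proof}

We can now prove the NP-hardness in \Cref{thm:hard}.
Let $Q$ be a live face such that $Q^\circ$ is not affine.
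By \Cref{lem:classes}, $Q^\circ$ is not bijunctive either.
Disequality is not $0$-valid, $1$-valid, Horn, or dual Horn, so satisfiability over $\{Q^\circ,\neq\}$ is NP-hard.
Both relations can be imposed on the bits of protected variables.
This gives NP-hardness with $s=2$.

In the rest of the section, $\Gamma$ is weakly affine.
We fix a protected variable $\rho$.
By exchanging the two assignments, we may assume that its bit is $0$.
Thus $\rho$ and $\overline\rho$ provide constant bits.

\begin{lemma}\label{lem:oddset}
If some live face $Q$ has a symmetric part that is not bijunctive, then the problem is \textup{W[1]}-hard.
\end{lemma}
\begin{proof}
The linear forms that are constant on the affine space $Q^\circ$ form a vector space, which is spanned by its nonzero members of inclusion-minimal support.
Since $Q^\circ$ is not bijunctive, one such support $T$ has at least three coordinates.
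By minimality, the projection of $Q^\circ$ to $T$ is the full solution set of one parity equation with support $T$.
Fill the coordinates outside $T$ with fresh protected variables and all but three coordinates of $T$ with $\rho$.
Negating one variable if needed, we obtain the equation $u\oplus u'\oplus u''=0$ on bits.
With further protected variables, we can impose any linear system.

Given an instance $(A,p)$ of \prb{Odd Set}, impose $Ay=\mathbf 1$ on the bits of protected variables $y_i$.
For each $i$, add an unprotected variable $x_i$ with $x_i\le y_i$ and $x_i\le\rho$.
If $y_i$ has bit $0$, then $x_i$ can have value $01$.
If $y_i$ has bit $1$, then $x_i$ must have value $00$.
So a pair of cost at most $p$ (before the scaling in \Cref{lem:gadgets}) exists exactly when $(A,p)$ is a yes-instance.
\end{proof}

\begin{lemma}\label{lem:clique}
If every live face has a bijunctive symmetric part, then the problem is \textup{W[1]}-hard.
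\end{lemma}
\begin{proof}
Take a live face $Q$ that is not a product of rigid relations, and consider its classes from \Cref{lem:classes}.
There is a class $P$ such that $Q$ is not the product of its projections to $P$ and to the set $P'$ of the other coordinates.
Indeed, otherwise we could exchange the parts of tuples one class at a time, and $Q$ would be a product over the classes with rigid factors.
We write tuples as $(a,a')$ according to $(P,P')$, and fix $(c,c')\in Q^\circ$.
Then
\begin{equation}\label{eq:corners}
\{c,\overline c\}\times\{c',\overline{c'}\}\subseteq Q.
\end{equation}

\emph{Selectors.}
A selector with positions $1,\dots,m$ has protected variables $u_0=\rho,u_1,\dots,u_{m-1},u_m=\overline\rho$.
At each position $e$, it has four unprotected variables, subject to
\[
x_e^0\le u_{e-1},u_e\le x_e^1
\qquad\text{and}\qquad
y_e^0\le\overline u_{e-1},\overline u_e\le y_e^1.
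\]
If the bits of $u_{e-1}$ and $u_e$ differ, then $x_e^0,y_e^0$ have value $00$ and $x_e^1,y_e^1$ have value $11$.
We allow a budget of $4$ per selector.
Consequently, the bits change at exactly one position of each selector, which we call \emph{selected}, and no other position contributes to the cost.
Every choice of one position per selector can be realized in this way.

Call $u_{e-1},u_e,x_e^0,x_e^1$ the \emph{positive} variables at $e$, and $\overline u_{e-1},\overline u_e,y_e^0,y_e^1$ the \emph{negative} ones.
If $e$ is not selected, all positive variables have the value of $u_e$, and all negative ones have the value of $\overline u_e$.
If $e$ is selected, each of the two groups takes each of the values $00,01,10,11$ exactly once.

For a tuple $a$ on $P$, define a tuple of variables $\xi_e(a)$ as follows.
Its $i$-th entry is positive if $c_i=0$ and negative if $c_i=1$, and it is the member of that group that has value $a_ic_i$ when $e$ is selected.
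If $e$ is selected, then $\xi_e(a)$ evaluates to $a$ under $\alpha_1$ and to $c$ under $\alpha_2$.
Otherwise it evaluates to $c$ and $\overline c$ in some order.
Define $\xi'_e(a')$ for tuples $a'$ on $P'$ in the same way, using $c'$.

\emph{Links.}
Let $e$ and $f$ be positions of different selectors.
A \emph{link from $e$ to $f$} is a set of constraints that holds if both or neither of $e,f$ are selected, and fails if $e$ is selected and $f$ is not.
We show that links exist.
Call a tuple $a$ in the projection of $Q$ to $P$ \emph{good} if $(a,c'),(a,\overline{c'})\in Q$, and define good tuples on $P'$ symmetrically.
In the following cases $P$ and $P'$ play symmetric roles, so if some tuple is not good, we assume that it is a tuple $a$ on $P$.
By \eqref{eq:corners}, all the constraints below hold under $\alpha_2$.

\begin{enumerate}
\item Exactly one of $(a,c')$ and $(a,\overline{c'})$ is in $Q$; call it $(a,d)$.
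For a protected variable $u$, let $\eta(u)$ be the tuple of the literals $u\oplus d_i$.
The constraint $Q(\xi_e(a),\eta(u))$ fails exactly when $e$ is selected and $u$ has bit $1$.
Imposing it for the variables $u=u_{f-1}$ and $u=\overline u_f$ of the selector of $f$ gives a link.
\item Neither $(a,c')$ nor $(a,\overline{c'})$ is in $Q$.
Choose $a'$ with $(a,a')\in Q$.
Then $Q(\xi_e(a),\xi'_f(a'))$ is a link.
\item All tuples in both projections are good.
As $Q$ is not their product, there are good tuples $a,a'$ with $(a,a')\notin Q$.
The constraint $Q(\xi_e(a),\xi'_g(a'))$ fails exactly when both $e$ and $g$ are selected.
Imposing it for all positions $g\ne f$ of the selector of $f$ gives a link.
\end{enumerate}

\emph{The reduction.}
Take an instance $V_1,\dots,V_q$ of \prb{Multicolored Clique} with at least one edge between any two parts.
For each $i$, create a selector whose positions are the vertices of $V_i$ in some order.
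For each ordered pair $(i,j)$ with $i\neq j$, create a selector whose positions are the edges between $V_i$ and $V_j$, sorted by their ends in $V_i$.
Let $e(t)$ be the number of these edges whose end is among the first $t$ vertices of $V_i$.
For every $t$, require the bit of $u_t$ in selector $i$ to equal the bit of $u_{e(t)}$ in selector $(i,j)$; an equality of bits is obtained from two negations.
These constraints say exactly that the edge selected in $(i,j)$ contains the vertex selected in $i$.
Finally, add a link from each edge in $(i,j)$ to the same edge in $(j,i)$.

The feasible selections are precisely the multicolored cliques together with their edges.
There are $q^2$ selectors, so the final parameter is at most $8q^2+2$.
\end{proof}

Together with \Cref{obs:protect}, \Cref{lem:oddset,lem:clique} complete the proof of \Cref{thm:hard}.

\section{Fixed-parameter tractability for splittable languages}\label{sec:fpt}
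We solve a more general problem, which will also be used in \Cref{sec:k}.

Let $D$ be a finite domain with a cost function $w\colon D\to\mathbb Z_{\ge0}$.
The elements of $F=w^{-1}(0)$, and tuples of such elements, are called \emph{free}.
We assume that $F$ is nonempty and has an involution $f\mapsto-f$ without fixed points.
A relation $S\subseteq D^t$ with $t\ge2$ is \emph{signed} if there are $\pi_1,\dots,\pi_t\in\{+1,-1\}$ such that
\[
S\cap F^t=\{(\pi_1f,\dots,\pi_tf):f\in F\}.
\]
A \emph{restriction} of a relation is obtained by fixing some coordinates (possibly none) to non-free elements and deleting them.
A relation is \emph{tame} if every restriction that has a free tuple is a product of unary and signed relations.

\begin{tcolorbox}
\begin{description}\setlength{\itemsep}{0pt}
\item[Problem.] \prb{Tame CSP}
\item[Input.] A domain as above, a variable set $V$, a list $L(v)\subseteq D$ for each $v\in V$, constraints whose relations are tame, have arity at most $r$, and are given as tables, and an integer $s\ge0$.
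\item[Task.] Among the assignments $\sigma\colon V\to D$ satisfying all lists and constraints, find one of minimum cost $\sum_vw(\sigma(v))$, or report that none has cost at most $s$.
\end{description}
\end{tcolorbox}

We call these assignments \emph{solutions} and denote the input size by $M$.
In this section, ``polynomial'' means polynomial in $M+r+s$.

\begin{observation}\label{obs:factor}
Restrictions of tame relations are tame.
The factors of a tame relation that has a free tuple are tame and can be computed in polynomial time.
\end{observation}
\begin{proof}
The first claim is immediate.
Consider a product of unary and signed relations that has a free tuple.
As $|F|\ge2$, two coordinates lie in the same factor exactly when the projection of the free tuples to these coordinates is not a product.
This determines the factors.
Now let $S_1\times S_2$ be tame with a free tuple, and let $S_1'$ be a restriction of $S_1$ with a free tuple.
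Then $S_1'\times S_2$ is a product of unary and signed relations.
By the criterion above, none of them uses coordinates of both $S_1'$ and $S_2$.
Hence $S_1'$ is such a product as well.
\end{proof}

If every constraint has a free tuple, we replace the constraints by their factors and absorb the unary factors into the lists.
All constraints are then signed, and we call the instance \emph{normalized}.

\paragraph{The signed graph.}
A normalized instance defines a multigraph $G$ on $V$.
For each constraint $S(v_1,\dots,v_t)$ and all $i<j$, it has an edge $v_iv_j$ (possibly a loop) of sign $\pi_i\pi_j$.
The \emph{scope} of this edge is $\{v_1,\dots,v_t\}$.
The sign $\sgn(P)$ of a walk $P$ is the product of the signs of its edges, and a closed walk of sign $-1$ is \emph{odd}.
A vertex set \emph{touches} a walk if it meets the scope of one of its edges.
We write $N[Y]$ for the closed neighborhood of $Y$ in $G$.
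A scope that meets $Y$ is contained in $N[Y]$.
A \emph{constraint subgraph} has vertex set $V$ and consists of all edges coming from some subset of the constraints.

For a solution $\sigma$, let $Z(\sigma)$ be the set of variables with non-free values.
Its size is at most the cost of $\sigma$.
By the definition of signed relations,
\begin{equation}\label{eq:propagate}
\sigma(b)=\sgn(P)\,\sigma(a)\in F
\quad\text{for every nonempty $a$--$b$ walk $P$ not touched by $Z(\sigma)$.}
\end{equation}
In particular, $Z(\sigma)$ touches every odd closed walk.
Conversely, an assignment of free values that respects all edge signs satisfies all constraints.
We can therefore search for a solution of cost $0$ in polynomial time, by trying $|F|$ assignments in each component.

\paragraph{Thin weightings.}
Assume that $s\ge1$ and put $\varepsilon=1/(200rs)$.
Under a weighting $\lambda\colon V\to\mathbb Q_{\ge0}$, the \emph{length} of an edge is the total weight of its scope.
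We call $\lambda$ \emph{thin} if $\lambda(v)\le\varepsilon$ for all $v$ and $\sum_v\lambda(v)\le s$.
Every edge then has length at most $r\varepsilon\le1/200$.

\begin{lemma}\label{lem:thin}
Let $H$ be a constraint subgraph and let $U\subseteq V$.
Let $\mathcal W$ be the family of odd closed walks of $H$, or the family of $a$--$b$ walks of $H$ for two given vertices.
In polynomial time, we can find either
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] a set $K$ of size $O(r^2s^3)$ meeting every $Z\subseteq U$ that has size at most $s$ and touches all walks in $\mathcal W$, or
\item[(b)] a thin weighting that vanishes outside $U$ and gives every walk in $\mathcal W$ length at least $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $K=\emptyset$ and perform $m=2/\varepsilon$ rounds.
In each round, look for $\lambda\in[0,1]^V$ of total weight at most $s$ that vanishes outside $U\setminus K$ and gives all walks in $\mathcal W$ length at least $1$.
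This linear program can be solved in polynomial time~\cite{GLS}, since separation is a shortest-path computation; for odd closed walks, use two copies of each vertex to record the sign.

If the program is infeasible, return $K$.
This is correct because the indicator vector of a set $Z$ as in (a) with $Z\cap K=\emptyset$ would be feasible.
Otherwise, add all vertices with $\lambda(v)>1/m$ to $K$.
At most $sm$ vertices are added in a round, so $|K|\le sm^2$ throughout.

If all rounds succeed, return the average of the $m$ weightings.
Each vertex has weight above $1/m$ in at most one round, so its average weight is at most $2/m=\varepsilon$.
The other conditions are preserved by averaging.
\end{proof}

For a given constraint subgraph and weighting, let $B(c,\delta)$ be the set of vertices at distance at most $\delta$ from $c$.

\begin{lemma}\label{lem:levels}
Given a constraint subgraph $H$, a thin weighting $\lambda$, and a vertex $c$, we can compute in polynomial time sets $Y_0,\dots,Y_s$, each of size at most $32rs$, such that
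\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] the sets $N_H[Y_i]$ are pairwise disjoint and are disjoint from $B(c,1/8)$;
\item[(b)] each $Y_i$ touches every walk in $H$ from $B(c,1/8)$ to $V\setminus B(c,3/8)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in the component of $H$ containing $c$.
Let $h(v)$ be the distance from $c$ to $v$, and define
\[
Y(\theta)=\{y:|h(y)-\theta|\le r\lambda(y)\}.
\]
If $y$ is a heaviest vertex of a scope, then every vertex $v$ of that scope satisfies $|h(v)-h(y)|\le r\lambda(y)$.
Hence, for an edge $uv$ with $h(u)\le\theta<h(v)$, a heaviest vertex of its scope lies in $Y(\theta)$.
This proves (b) for every $\theta\in[3/16,5/16]$.
Moreover, every $v\in N_H[Y(\theta)]$ satisfies $|h(v)-\theta|\le2r\varepsilon$.

A vertex $y$ belongs to $Y(\theta)$ for $\theta$ in an interval of length $2r\lambda(y)$.
Thus $\int|Y(\theta)|\,d\theta\le2rs$, and the values $\theta\in[3/16,5/16]$ with $|Y(\theta)|\le32rs$ have measure at least $1/16$.
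They form a computable union of $O(|V|)$ intervals.
Repeatedly choose one such value and discard all values within distance $4r\varepsilon$ of it.
The first $s$ choices discard measure at most $8r\varepsilon s=1/25<1/16$, so we can make $s+1$ choices.
They are more than $4r\varepsilon$ apart, and $3/16-2r\varepsilon>1/8$.
This proves (a).
\end{proof}

\paragraph{Reducing to a cut between two vertices.}
For $Y\subseteq V$, let $G_Y$ be the constraint subgraph formed by the constraints whose scopes avoid $Y$.
A \emph{request} is a triple $(Y,a,b)$ such that $|Y|\le32rs$ and $a,b$ are distinct vertices connected in $G_Y$.
A set $Z$ \emph{fits} the request if $Z\cap N[Y]=\emptyset$ and $Z$ touches every $a$--$b$ walk in $G_Y$.

\begin{lemma}\label{lem:requests}
Given a normalized instance with no solution of cost $0$, we can compute in polynomial time a set $K$ of size $O(r^2s^3+|F|)$ and a list of $O(s^2+|F|^2)$ requests with the following property.
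For every solution $\sigma$ of cost at most $s$, the set $Z(\sigma)$ meets $K$ or fits one of the requests.
\end{lemma}
\begin{proof}
Write $Z=Z(\sigma)$.
Suppose first that $G$ has no odd closed walk.
Each component then has exactly $|F|$ assignments of free values that respect all signs.
In some component, each of these assignments violates a list.
Let $K$ contain one violating variable for each of them, and output $(\emptyset,a,b)$ for all distinct $a,b\in K$.
If $Z$ avoids $K$ and fits no request, then any two vertices of $K$ are joined by a walk not touched by $Z$.
By \eqref{eq:propagate}, $\sigma$ agrees on $K$ with one of the $|F|$ assignments.
It thus violates a list, a contradiction.

Now suppose that $G$ has an odd closed walk.
Apply \Cref{lem:thin} to the odd closed walks of $G$ with $U=V$.
In case (a) we are done, so let $\lambda$ be the weighting from case (b).
Compute an odd closed walk $C$ with the fewest edges; it is a cycle.

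We claim that $C$ has length at most $5s$.
Any two vertices of $C$ in $N[y]$ are joined by a walk with at most two edges.
If both arcs of $C$ between them had at least three edges, one of these arcs together with that walk would be an odd closed walk with fewer edges than $C$.
Hence $N[y]$ contains at most five vertices of $C$, and $y$ lies in the scopes of at most five edges of $C$.
The claim follows by summing over $y$.

Cut $C$ into at most $80s+1$ arcs of length at most $1/8$, ending each arc as soon as its length reaches $1/16$.
Since $C$ has length at least $1$, the two ends of each arc are distinct.
Let $K$ be the set of all ends.
For each arc $P$, say from $a$ to $b$, apply \Cref{lem:levels} to $G$, $\lambda$, and $a$, and output $(Y_i,a,b)$ for $0\le i\le s$.
These are requests: $P$ lies in $B(a,1/8)$, so it avoids $N[Y_i]$ and belongs to $G_{Y_i}$.

Assume that $Z\cap K=\emptyset$.
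As $C$ is odd, some arc $P$ from $a$ to $b$ has $\sigma(b)\ne\sgn(P)\sigma(a)$.
Among the $s+1$ sets computed for this arc, choose $Y_i$ with $Z\cap N[Y_i]=\emptyset$.
Every $a$--$b$ walk in $G_{Y_i}$ stays in $B(a,3/8)$.
For $v$ in this ball, let $\tau(v)$ be the sign of a fixed shortest $a$--$v$ path.
An edge $uv$ inside the ball forms, with the two fixed paths, a closed walk of length at most $3/4+r\varepsilon<1$.
This walk is not odd, so the edge has sign $\tau(u)\tau(v)$.
Therefore all $a$--$b$ walks in $G_{Y_i}$ have the same sign as $P$.
By \eqref{eq:propagate}, $Z$ touches all of them, and so it fits $(Y_i,a,b)$.
\end{proof}

\paragraph{Halving the set of candidates.}
We say that a set $X$ \emph{splits} $Z$ if $Z\cap N[X]=\emptyset$ and $Z$ meets at least two components of $G-N[X]$.
The following lemma is the key step.

\begin{lemma}\label{lem:halve}
Given a request $(Y,a,b)$ and a set $U\subseteq V$, we can compute in polynomial time
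\begin{itemize}\setlength{\itemsep}{0pt}
\item a set $K$ of size $O(r^2s^3)$,
\item two sets $U_a,U_b\subseteq U$, each of size at most $|U|/2$, and
\item a family $\mathcal X$ of at most $2(s+1)$ sets, each of size at most $64rs$,
\end{itemize}
such that every $Z\subseteq U$ of size at most $s$ that fits the request meets $K$, or is contained in $U_a$ or in $U_b$, or is split by a member of $\mathcal X$.
\end{lemma}
\begin{proof}
Put $H=G_Y$ and $U_1=U$.
In round $t=1,2,\dots$, apply \Cref{lem:thin} to the $a$--$b$ walks of $H$ and the set $U_t$.
If it returns a set $K$, stop.
Otherwise, let $\lambda_t$ be the weighting it returns, and let $B_t$ denote the balls in $H$ under $\lambda_t$.
The balls $B_t(a,3/8)$ and $B_t(b,3/8)$ are disjoint.
Choose $c_t\in\{a,b\}$ with $|U\cap B_t(c_t,3/8)|\le|U|/2$, and set
\[
U_{t+1}=U_t\setminus B_t(c_t,1/8).
\]

To see that the process stops, follow an $a$--$b$ path of $H$ starting at $c_t$.
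Its first edge of positive length has its whole scope in $B_t(c_t,1/8)$.
This scope contains a vertex of positive weight, which lies in $U_t$.
Thus $U_{t+1}\subsetneq U_t$, and there are at most $|U|+1$ rounds.

We next show that the small balls around the same center are nested:
\begin{equation}\label{eq:nested}
B_t(c,1/8)\subseteq B_{t'}(c,1/8)\qquad\text{if $t\le t'$ and $c_t=c_{t'}=c$.}
\end{equation}
Take $v\in B_t(c,1/8)$ and a shortest $c$--$v$ path under $\lambda_t$.
Let $uu'$ be an edge of this path, traversed from $u$.
Every other vertex of its scope is joined to $u$ by an edge of the same length, so it is no farther from $c$ than $u'$ is.
Hence all scopes along the path lie in $B_t(c,1/8)$ and avoid $U_{t+1}$.
The path has length $0$ in all later rounds, which proves \eqref{eq:nested}.

For each $c\in\{a,b\}$, consider the last round $t$ with $c_t=c$; if there is none, put $U_c=\emptyset$.
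Define $U_c=U\cap B_t(c,3/8)$.
Apply \Cref{lem:levels} to $H$, $\lambda_t$, and $c$, and add the sets $Y\cup Y_0,\dots,Y\cup Y_s$ to $\mathcal X$.

Let $Z$ be as in the statement.
If no vertex of $Z$ was ever removed, then $Z$ meets $K$.
Otherwise, by \eqref{eq:nested}, some $z\in Z$ lies in $B_t(c,1/8)$, where $c\in\{a,b\}$ and $t$ is the last round with $c_t=c$.
If $Z\not\subseteq U_c$, there is also a vertex $z'\in Z\setminus B_t(c,3/8)$.
Choose $i$ with $Z\cap N_H[Y_i]=\emptyset$, and put $X=Y\cup Y_i$.
Since $N[X]=N[Y]\cup N_H[Y_i]$, the set $Z$ avoids $N[X]$.
Every $z$--$z'$ path in $G$ is either touched by $Y$, or lies in $H$ and is touched by $Y_i$.
In both cases it has a vertex in $N[X]$.
Thus $X$ splits $Z$.
\end{proof}

We are ready to assemble the algorithm.

\begin{theorem}\label{thm:tame}
\prb{Tame CSP} can be solved deterministically in time $|D|^{O(rs^2)}M^{O(1)}$.
\end{theorem}
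\begin{proof}
Call a variable \emph{active} if its list contains a non-free element.
The algorithm is recursive.
Each call generates candidate assignments, checks them, and returns a cheapest one that is a solution of cost at most $s$.
It suffices to show that, for every solution $\sigma$ of cost at most $s$, the call finds a solution that is no more expensive.
We use two operations, both of which make recursive calls only with budgets smaller than $s$.

\emph{Branching on $K$.}
For each $v\in K$ and each non-free $d\in L(v)$ with $w(d)\le s$, substitute $v=d$ and recurse with budget $s-w(d)$.
This succeeds if $Z(\sigma)$ meets $K$.

\emph{Dividing at $X$} (for normalized instances).
Try each assignment of free values to $X$.
Extend it to each vertex of $N[X]\setminus X$ according to the sign of one edge joining that vertex to $X$.
For each component $C$ of $G-N[X]$, form the instance on $C\cup N[X]$ consisting of the constraints that meet $C$, with the chosen values on $N[X]$ as singleton lists.
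Solve it with budget $s-1$, and combine the answers for all components.
Suppose that $X$ splits $Z(\sigma)$.
By \eqref{eq:propagate}, one of the trials agrees with $\sigma$ on $N[X]$.
Each scope meets at most one component, and $\sigma$ has cost at most $s-1$ on each component.
So this operation succeeds.

A call proceeds as follows.
\begin{enumerate}
\item If some constraint has no free tuple, branch on its set of variables and stop.
\item Normalize the instance.
If there is a solution of cost $0$, return it.
Otherwise, if $s=0$ or no variable is active, report failure.
\item Apply \Cref{lem:requests} and branch on its set $K$.
For each request, run the procedure $\textsc{Search}(U)$ below, where $U$ is the set of active variables.
\end{enumerate}
The procedure $\textsc{Search}(U)$ does nothing if $U=\emptyset$.
Otherwise, it intersects the lists of the variables outside $U$ with $F$ and applies \Cref{lem:halve}.
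It then branches on $K$, divides at each $X\in\mathcal X$, and runs $\textsc{Search}(U_a)$ and $\textsc{Search}(U_b)$ for the same request.
A set that fits a request is nonempty.
By induction on $|U|$, the procedure therefore succeeds whenever $Z(\sigma)\subseteq U$ fits the request.
Correctness follows from \Cref{obs:factor,lem:requests} by induction on $s$.

For the running time, note that the instances do not grow, and that an instance without active variables is solved in polynomial time without recursion.
We count only the other calls.
Let $T(u,s)$ be the maximum number of such calls, including the first, for an instance with at most $u$ active variables and budget at most $s$.
We prove $T(u,s)\le C_su^2$, where $C_0=1$ and $C_s=|D|^{O(rs)}C_{s-1}$.

Assign to each recursive call the square of its number of active variables.
Consider one execution of $\textsc{Search}(U)$, excluding its two subsearches.
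Branching makes $O(r^2s^3|D|)$ calls, each contributing at most $|U|^2$.
Dividing makes at most $2(s+1)|F|^{64rs}$ trials.
The calls in one trial have disjoint sets of active variables inside $U$, so together they contribute at most $|U|^2$.
The total for this execution is thus $|D|^{O(rs)}|U|^2$.

For one request, the sum of $|U|^2$ over all executions of \textsc{Search} is at most
\[
\sum_{i\ge0}2^i(u/2^i)^2=2u^2.
\]
There are $O(s^2+|F|^2)$ requests.
Including the branching in Steps~1 and~3, we get, for $u\ge1$,
\[
T(u,s)\le1+|D|^{O(rs)}C_{s-1}u^2\le C_su^2.
\]
Hence $C_s=|D|^{O(rs^2)}$.
Each call executes \textsc{Search} $O(u)$ times per request, so its own work is $|D|^{O(rs)}M^{O(1)}$.
The claimed bound follows.
\end{proof}

\begin{corollary}\label{cor:split}
For every fixed splittable language $\Gamma$, \DPS{} on $\Gamma$-formulas can be solved in time $2^{O(s^2)}n^{O(1)}$.
\end{corollary}
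\begin{proof}
Let $D=\{00,01,10,11\}$ and $F=\{01,10\}$.
The involution is complementation, and $w(00)=w(11)=1$.
Replace each relation $R$ by
\[
R^{(2)}=\{(a_1b_1,\dots,a_tb_t):a,b\in R\}\subseteq D^t.
\]
Solutions are then pairs of satisfying assignments, and their cost is the number of agreements.
Every restriction of $R^{(2)}$ equals $Q^{(2)}$ for a face $Q$ of $R$, and its free tuples correspond to the tuples of $Q^\circ$.
If it has a free tuple, then $Q$ is a product of rigid relations $Q_i$.
So $Q^{(2)}$ is the product of the relations $Q_i^{(2)}$, each of which is unary or signed.
Thus $R^{(2)}$ is tame, and \Cref{thm:tame} applies.
\end{proof}

\section{Algorithms for extremal, facially affine, and weakly affine languages}\label{sec:easy}
The remaining upper bounds are elementary.

\begin{theorem}\label{thm:easy}
Let $\Gamma$ be a fixed language of maximum arity $r$.
\DPS{} on $\Gamma$-formulas can be solved in polynomial time if $\Gamma$ is extremal, in time $(2r)^sn^{O(1)}$ if $\Gamma$ is facially affine, and in time $(2n+1)^sn^{O(1)}$ if $\Gamma$ is weakly affine.
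\end{theorem}
\begin{proof}
If $\Gamma$ is $0$-valid and $1$-valid, take the two constant assignments.
If it is $0$-valid and dual Horn, the formula has a greatest satisfying assignment $\alpha$, which unit propagation finds in polynomial time.
A variable with $\alpha(x)=0$ is $0$ in every satisfying assignment, so $\alpha$ and the all-$0$ assignment are an optimal pair.
The third extremal case is symmetric.

Let $\Gamma$ be facially affine.
We maintain a set of variables fixed to common values in the two assignments, so that every constraint is a face on the remaining variables.
If one of these faces is not live, the two assignments must agree on one of its remaining variables.
We branch on this variable and its value, in at most $2r$ ways, and decrease $s$ by one; we reject if this is impossible.
Suppose that all the faces are live.
Each is affine and contains some $c$ and $\overline c$, so with any tuple $a$ it contains $a\oplus c\oplus\overline c=\overline a$.
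Gaussian elimination decides whether the remaining formula is satisfiable.
If it is, a satisfying assignment and its complement add no further agreement.

Finally, let $\Gamma$ be weakly affine.
Guess the exact set of agreements and the values on it.
The second assignment must be the complement of the first on all other variables.
Each constraint thus becomes the symmetric part of a face, which is affine or empty, and we again use Gaussian elimination.
\end{proof}

As the problem clearly belongs to NP, \Cref{thm:main} follows from \Cref{thm:hard,cor:split,thm:easy}.

\section{More than two solutions of \texorpdfstring{$2$}{2}CNF formulas}\label{sec:k}
We now measure the diversity of $k$ assignments by the sum of their pairwise distances, as Gima et al.~\cite{Gima} do for double Horn formulas.
As there, the assignments need not be distinct.
A variable that is true in $t$ of them contributes $t(k-t)\le\lfloor k^2/4\rfloor$ to the sum.
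This leads to the following problem, which is \DPS{} when $k=2$.

\begin{tcolorbox}
\begin{description}\setlength{\itemsep}{0pt}
\item[Problem.] \prb{Dissimilar Tuple of Solutions}
\item[Input.] A $2$CNF formula $\varphi$ with $n$ variables and integers $k\ge2$ and $s\ge0$.
\item[Parameter.] $s$
\item[Task.] Determine whether some satisfying assignments $\alpha_1,\dots,\alpha_k$ of $\varphi$ have
$\sum_{i<j}|\alpha_i\xor\alpha_j|\ge\lfloor k^2/4\rfloor n-s$.
\end{description}
\end{tcolorbox}

\begin{theorem}\label{thm:k}
For even $k$, \prb{Dissimilar Tuple of Solutions} can be solved in time $2^{O(\min\{k,s\}s^2)}$ times a polynomial in the input size.
For every fixed odd $k\ge3$, it is \textup{NP}-complete with $s=0$, even if $\varphi$ has no positive literals.
\end{theorem}
\begin{proof}
Let $k$ be even.
Take $D=\{0,1\}^k$ and $w(d)=(k/2-|d|)^2$, where $|d|$ is the Hamming weight.
The free elements are the vectors of weight $k/2$, and $-d$ is the complement of $d$.
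We regard $k$ assignments as one map $\sigma$ from the variables to $D$.
Since $|d|(k-|d|)=k^2/4-w(d)$, the required inequality says that $\sigma$ has cost at most $s$.

Write each unit clause $\ell$ as $\ell\lor\ell$.
Every clause gives a binary relation over $D$, stating that the vectors of its two literals have bitwise OR equal to $\mathbf 1$.
Two vectors of weight $k/2$ have this property exactly when they are complementary, so the relation is signed.
Its proper restrictions have arity at most one, so it is tame.
If $k\le2s$, \Cref{thm:tame} gives the running time $2^{O(ks^2)}n^{O(1)}$, as required.

Suppose that $k>2s$.
If the signed graph has no odd cycle, there is a solution of cost $0$.
Otherwise, we claim that the answer is no.
Let $\sigma$ be a solution and put $\delta(v)=\bigl|k/2-|\sigma(v)|\bigr|$, which is an integer.
For an edge $uv$ of sign $\pi$, the corresponding clause makes $\sigma(v)$ and $\pi\sigma(u)$ comparable coordinatewise.
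Their Hamming distance is therefore the difference of their weights, which is at most $\delta(u)+\delta(v)$.
Complementation preserves distances, and a vector is at distance $k$ from its complement.
Applying the triangle inequality around an odd cycle $C$ gives
\[
k\le2\sum_{v\in C}\delta(v)\le2\sum_{v}\delta(v)^2.
\]
So $\sigma$ has cost at least $k/2>s$, as claimed.
This case is thus solvable in polynomial time.

Now let $k=2p+1\ge3$ be fixed.
Membership in NP is clear.
Given a graph, take the clause $\neg x_u\lor\neg x_v$ for each edge $uv$.
With $s=0$, the question is whether each vertex can be given a subset of $\{1,\dots,k\}$ of size $p$ or $p+1$ so that adjacent vertices get disjoint sets.
All sets can be shrunk to size $p$.
The question is therefore whether the graph has a homomorphism to the Kneser graph whose vertices are the $p$-subsets and whose edges join disjoint sets.
This Kneser graph is not bipartite, because the sets $\{ip+1,\dots,ip+p\}$ modulo $k$, for $0\le i\le k$, form a closed walk with $k$ edges.
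Hell and Ne\v{s}et\v{r}il~\cite{HN} proved that homomorphism to any fixed loopless non-bipartite graph is NP-complete, which finishes the proof.
\end{proof}

We close with a question.
We do not know whether the factor $2^{O(s^2)}$ in \Cref{cor:split} can be reduced to $2^{O(s)}$ for every splittable language, as it can for $2$CNF formulas by \Cref{thm:gima}.

\end{document}
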